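# The Optimal Sample Complexity of Two-Block Stochastic Minimization under One-Point Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a model together with an auxiliary network leads to the problem of finding a stationary point of $F(x)=\min_y \mathbb E_\xi f(x,y,\xi)$. In their analysis of NeuCLIP, Wei, Lin and Yang show that $O(\varepsilon^{-4})$ stochastic gradients suffice when the inner problem is one-point strongly convex. With unit Lipschitz constants, their bound is of order $\Delta(\kappa\sigma_1^2+\kappa^3\sigma_2^2)\varepsilon^{-4}$. Here $\Delta$ is the initial gap, $\kappa$ is the inner condition number, and $\sigma_1^2,\sigma_2^2$ are the variances of the two blocks. Under the same assumptions we reduce this to $\Delta(\sigma_1^2+\kappa^2\sigma_2^2)\varepsilon^{-4}$ and prove that no randomized algorithm does better. More generally, we determine the leading term of the complexity in all problem parameters, up to an absolute constant. It has three regimes, depending on how strongly the blocks are coupled, and in the last regime it stops growing with the coupling. The optimal method uses (i) **lazy inner updates** when the coupling is weak and (ii) **a final proximal ascent** when it is strong. We also settle the case of a strongly convex inner problem, where $\kappa^2$ becomes $\kappa$.

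## 1 Introduction

NeuCLIP (Wei et al., 2025) learns CLIP encoders $x$ jointly with a small network $y$ that predicts the normalizers of the contrastive loss. Both blocks minimize one objective $f(x,y)$, and the encoders are judged by the value function $F(x)=\min_y f(x,y)$. The gradient of $F$ cannot be sampled without bias, since it requires an exact inner minimizer. We ask how many samples this costs.

Two strategies are standard. To compare them, set all Lipschitz constants to one. **The first strategy** runs SGD on both blocks (Ghadimi & Lan, 2013) and converts stationarity of $f$ into stationarity of $F$. The conversion loses a factor $\kappa$ in accuracy, and so a factor $\kappa^4$ in samples. **The second strategy** tracks the inner minimizer while moving $x$ slowly. Theorem 2 of Wei et al. (2025) takes this route, and its step sizes give a budget of order $\Delta(\kappa\sigma_1^2+\kappa^3\sigma_2^2)\varepsilon^{-4}$. The exponent of $\varepsilon$ is optimal (Arjevani et al., 2023), so the remaining question is the coefficient.

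We determine this coefficient. Let $L_{11},L_{12},L_{22}$ be the block Lipschitz constants of $\nabla f$, and let $\mu$ be the one-point strong convexity constant. For small $\varepsilon$, the optimal number of samples is

$$
\Theta\!\left(\frac{\Delta}{\varepsilon^4}\left[L_{11}\sigma_1^2+\min\left\{\frac{L_{12}^4}{\mu^3},\ \frac{L_{11}L_{12}^2}{\mu^2},\ \frac{L_{11}^2L_{22}}{\mu^2}\right\}\sigma_2^2\right]\right). \tag{1}
$$

Our **contributions** are as follows.

- We give an algorithm attaining (1) under the assumptions of Wei et al., with no logarithmic factor. The leading cost of outer gradients does not depend on the inner problem.
- We prove the matching lower bound in all three regimes. It holds for arbitrary randomized algorithms, on unconstrained domains, with stochastic gradients that are gradients of sample losses.
- We show that inner strong convexity replaces $L_{22}$ by $\mu$ in (1), in both bounds. With equal Lipschitz constants, one-point strong convexity therefore costs a full factor $\kappa$ more in the inner noise term.

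## 2 Related Works

**Two-Block Minimization.** The closest result is Theorem 2 of Wei et al. (2025), whose proof follows Guo et al. (2025). Related tracking arguments appear in Chen et al. (2021) and Lin et al. (2025). Yan et al. (2020) convert joint stationarity into stationarity of $F$ for objectives $g(x)+h(y)-\langle y,\ell(x)\rangle$ with $h$ uniformly convex. Gasnikov et al. (2022) treat deterministic, jointly strongly convex min-min problems. We know of no earlier matching bounds in the conditioning for stochastic nonconvex min-min problems.

**Lower Bounds.** Our hard instances adapt the chain of Carmon et al. (2020). Bernoulli concealment, random hidden directions and a smooth selector of the active link come from Arjevani et al. (2023). For nonconvex–strongly-concave minimax problems, Zhou (2026) and Zhang et al. (2026) improve on Li et al. (2021) and prove $\Omega(\kappa\varepsilon^{-4})$ for zero-respecting algorithms. This matches SAPD+ (Zhang et al., 2022). Like Zhou, we route each link through a weak inner gradient, and the factor $\kappa$ in our strongly convex lower bound has the same origin. The larger factor $\kappa^2$ comes from narrow nonconvex wells, which strong convexity excludes.

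**Semiconcavity and Stationarity Conversion.** An infimum of uniformly smooth functions has a quadratic upper model with the same constant (Rockafellar & Wets, 2009, Chapter 10). Our Lemma 5 is a quantitative form of the principle of Brøndsted & Rockafellar (1965) that an approximate subgradient is close to an exact subgradient at a nearby point. Yang et al. (2022) use a final regularized subproblem to convert between notions of minimax stationarity. Our final subproblem instead *maximizes* the function being minimized, with a proximal penalty.

## 3 Preliminary

**Notations.** Norms are Euclidean, and $\nabla_1,\nabla_2$ are the partial gradients. Let $f(x,y)=\mathbb E_\xi f(x,y,\xi)$ be differentiable, with $Y^*(x)=\arg\min_y f(x,y)$ nonempty for every $x$. Write $d(x,y)=\operatorname{dist}(y,Y^*(x))$. The symbols $O,\Omega,\Theta$ hide absolute constants only.

We use the assumptions of Wei et al. (2025).

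**Assumption 1.** For all $x,x',y,y'$:

(a) A point $y^*\in Y^*(x)$ nearest to $y$ satisfies $\langle y-y^*,\nabla_2f(x,y)\rangle\ge\mu\|y-y^*\|^2$.

(b) $\|\nabla_1f(x,y)-\nabla_1f(x',y')\|\le L_{11}\|x-x'\|+L_{12}\|y-y'\|$.

(c) $\|\nabla_2f(x,y)-\nabla_2f(x',y')\|\le L_{21}\|x-x'\|+L_{22}\|y-y'\|$.

(d) For $i=1,2$, the gradient $\nabla_if(x,y,\xi)$ is unbiased with variance at most $\sigma_i^2$.

(e) The initial point satisfies $F(x^{(0)})-\inf F\le\Delta$ and $d(x^{(0)},y^{(0)})\le D$.

**Remark 1.** Condition (a), also called the restricted secant inequality, allows $f(x,\cdot)$ and $Y^*(x)$ to be nonconvex. Each cross-Lipschitz condition is equivalent to bounding $|f(x,y)-f(x,y')-f(x',y)+f(x',y')|$ by its constant times $\|x-x'\|\|y-y'\|$. We therefore replace both cross constants by the smaller one and write $L_{12}=L_{21}$. All constants other than $D\ge0$ are positive. We assume $L_{22}\ge2\mu$, which at most doubles $L_{22}$ in a nontrivial problem.

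**Problem Classes.** The *general class* consists of all instances of Assumption 1, in all dimensions. The *strongly convex class* also requires each $f(x,\cdot)$ to be $\mu$-strongly convex. Put

$$
L=L_{11},\qquad \kappa=\frac{L_{22}}\mu,\qquad \gamma=\frac{L_{12}^2}{\mu L},\qquad
\bar\kappa=\begin{cases}\kappa&\text{general class},\\ 1&\text{strongly convex class}.\end{cases}
$$

The ratio $\gamma$ measures the coupling. Both bounds are governed by

$$
\ell=L\min\{1,\gamma\},\qquad M^2=\mu L\min\{\gamma,\bar\kappa\}.
$$

These quantities satisfy

$$
M\le L_{12},\qquad \mu\le\frac{M^2}{\ell}\le\mu\bar\kappa,\qquad \frac{\ell M^2}{\mu^2}=\frac{L^2}{\mu}\min\{\gamma^2,\gamma,\bar\kappa\}. \tag{2}
$$

**Sample Complexity.** An oracle call at $(x,y)$ draws a fresh $\xi$ and returns both partial gradients of $f(x,y,\xi)$. Let $N(\varepsilon)$ be the least budget of calls with which some randomized algorithm guarantees $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$ throughout the class.

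## 4 Lazy Alternating Descent with a Final Ascent

### 4.1 Solving the inner problem

For $q\in(0,1/4]$ and $r>0$, the routine $\mathrm{Inner}(x,y;q,r)$ runs SGD on $f(x,\cdot)$ from $y$:

1. Take $\lceil\kappa^2\log(1/q)\rceil$ steps of size $1/(\mu\kappa^2)$.
2. Take $\lceil4\sigma_2^2/(\mu r)^2\rceil$ steps of sizes $2/(\mu j)$, for $j=2\kappa^2,2\kappa^2+1,\dots$

In the general class it returns the last iterate. In the strongly convex class it performs steps 1–2 with $(q/2,r/2)$. It then takes $K=\lceil2\kappa+4\sigma_2^2/(\mu r)^2\rceil$ steps of size $1/(\mu K)$ and returns the average of these last $K$ query points.

### 4.2 Alternating optimization

Although $\nabla F$ is only $(1+\gamma)L$-Lipschitz, its extra curvature is negative. Outer descent steps of size $1/(4L)$ are therefore safe. Two further observations reduce the inner cost.

**Lazy Inner Updates.** If $\gamma<1$, the inner minimizers move slowly, and one inner solve serves about $1/\gamma$ outer steps.

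**Final Ascent.** Estimating $\nabla F$ to accuracy $\varepsilon$ calls for $d(x,y)\lesssim\varepsilon/L_{12}$. Descent needs only $f(x,y)-F(x)\lesssim\varepsilon^2/L$, which is cheaper when $\gamma>\bar\kappa$. At this lower accuracy we reach a point $\bar x$ where $\nabla F$ may still be large. However, the maximizer of the strongly concave function $F(x)-L\|x-\bar x\|^2$ is nearly stationary. Approximating it takes only $O(\gamma)$ accurate inner solves.

Fix

$$
\delta=\frac{\varepsilon}{20},\qquad q=\frac1{4(1+\gamma)^2},\qquad b=\left\lceil\frac{\sigma_1^2}{\delta^2}\right\rceil,\qquad r_0=\frac\delta{L_{12}},\qquad r_1=\frac\delta M .
$$

> **Algorithm 1:** $\mathrm{Alt}(x_0,y_{-1};T,m,\eta,r,\text{mode})$
>
> For $t=0,\dots,T-1$:
> 1. If $m$ divides $t$, set $y_t=\mathrm{Inner}(x_t,y_{t-1};q,r)$. Otherwise set $y_t=y_{t-1}$.
> 2. Let $g_t$ be the mean of $b$ fresh samples of $\nabla_1f(x_t,y_t,\xi)$.
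> 3. Set $v_t=g_t$ in descent mode, and $v_t=2L(x_t-x_0)-g_t$ in ascent mode.
> 4. Set $x_{t+1}=x_t-\eta v_t$.
>
> Return $(x_I,y_I)$ for an independent uniform index $I\in\{0,\dots,T-1\}$.

> **Algorithm 2:** The complete method
>
> 1. Set $y'=\mathrm{Inner}\big(x^{(0)},y^{(0)};(4+D^2/r_0^2)^{-1},r_0\big)$.
> 2. With $T_1=\lceil8L\Delta/\delta^2\rceil$ and $m=\min\{T_1,\lceil1/\gamma\rceil\}$, set $(\bar x,\bar y)=\mathrm{Alt}\big(x^{(0)},y';T_1,m,\frac1{4L},r_1,\text{descent}\big)$.
> 3. If $\gamma\le\bar\kappa$, return $\hat x=\bar x$.
> 4. Otherwise let $T_2=\lceil34(3+\gamma)\rceil$. Return the first component $\hat x$ of $\mathrm{Alt}\big(\bar x,\bar y;T_2,1,\frac1{2(3+\gamma)L},r_0,\text{ascent}\big)$.

### 4.3 Convergence and optimality

Define

$$
\Lambda=L\sigma_1^2+\frac{L^2}{\mu}\min\{\gamma^2,\gamma,\bar\kappa\}\,\sigma_2^2 .
$$

**Theorem 1 (upper bound).** In either class and for every $\varepsilon>0$, Algorithm 2 returns $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$. It makes $O(\Lambda\Delta\varepsilon^{-4}+\mathcal R)$ oracle calls, where

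$$
\mathcal R=\frac{\big(L+\ell\kappa^2\log(2+\gamma)\big)\Delta}{\varepsilon^2}
+(1+\gamma)\left[\frac{\sigma_1^2+L_{12}^2\sigma_2^2/\mu^2}{\varepsilon^2}+\kappa^2\log\Big(2+\gamma+\frac{L_{12}D}{\varepsilon}\Big)\right].
$$

Only $O\big((1+\gamma+L\Delta/\varepsilon^2)(1+\sigma_1^2/\varepsilon^2)\big)$ of these calls use the outer gradient.

**Theorem 2 (lower bound).** There is an absolute constant $c>0$ such that, in either class, $N(\varepsilon)\ge c\Lambda\Delta\varepsilon^{-4}$ whenever $\varepsilon^2\le c\,\ell\Delta$. This holds even for $D=0$.

**Corollary 1.** Fix the problem parameters. For all sufficiently small $\varepsilon$, we have $N(\varepsilon)=\Theta(\Lambda\Delta\varepsilon^{-4})$, which is (1) for the general class. In particular, if $L_{11}=L_{12}=L_{22}=L$, then

$$
N(\varepsilon)=\begin{cases}\Theta\big(L\Delta(\sigma_1^2+\kappa^2\sigma_2^2)\varepsilon^{-4}\big)&\text{general class},\\[2pt] \Theta\big(L\Delta(\sigma_1^2+\kappa\sigma_2^2)\varepsilon^{-4}\big)&\text{strongly convex class}.\end{cases}
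$$

*Proof.* We have $\varepsilon^4\mathcal R\to0$ as $\varepsilon\to0$. Equal Lipschitz constants give $\gamma=\kappa$. ∎

Theorems 1 and 2 are proved in Appendices A and B.

## 5 Conclusion

We have determined the leading sample complexity of the two-block problem behind NeuCLIP. With equal Lipschitz constants, both noise terms in the earlier guarantee improve by a factor $\kappa$, and neither can improve further. Like that guarantee, our results concern the abstract problem of Assumption 1, and we make no empirical claim about CLIP training. We do not claim that the lower-order term $\mathcal R$ is optimal.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.
- A. Brøndsted, R. T. Rockafellar. On the subdifferentiability of convex functions. *Proc. AMS* 16, 1965.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
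- T. Chen, Y. Sun, W. Yin. Tighter analysis of alternating stochastic gradient method for stochastic nested problems. arXiv:2106.13781, 2021.
- A. Gasnikov, D. Kovalev, G. Malinovsky. An optimal algorithm for strongly convex min-min optimization. arXiv:2212.14439, 2022.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23, 2013.
- Z. Guo, Y. Xu, W. Yin, R. Jin, T. Yang. Unified convergence analysis for adaptive optimization with moving average estimator. *Mach. Learn.* 114, 2025.
- H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.
- T. Lin, C. Jin, M. Jordan. Two-timescale gradient descent ascent algorithms for nonconvex minimax optimization. *JMLR* 26, 2025.
- M. Nouiehed, M. Sanjabi, T. Huang, J. Lee, M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*, 2019.
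- R. T. Rockafellar, R. Wets. *Variational Analysis*. Springer, 2009.
- X. Wei, C.-J. Lin, T. Yang. NeuCLIP: Efficient large-scale CLIP training with neural normalizer optimization. arXiv:2511.08417, 2025.
- Y. Yan, Y. Xu, L. Zhang, X. Wang, T. Yang. Stochastic optimization for non-convex inf-projection problems. *ICML*, 2020.
- J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*, 2022.
- S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.
- X. Zhang, N. S. Aybat, M. Gürbüzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. *NeurIPS*, 2022.
- Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877, 2026.

## A Convergence Analysis

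**Notations.** Define the inner error by $e=d$ in the general class, and by $e(x,y)^2=2(f(x,y)-F(x))/\mu$ in the strongly convex class. In both classes,

$$
d(x,y)\le e(x,y),\qquad f(x,y)-F(x)\le\frac{\mu\bar\kappa}2e(x,y)^2. \tag{3}
$$

The first two lemmas are standard in kind (cf. Nouiehed et al., 2019, for the first). We include proofs because the constants matter.

**Lemma 1.** For all $x,x',y$:

(i) $d(x',y)\le d(x,y)+(L_{12}/\mu)\|x'-x\|$.

(ii) $F(x')\le f(x,y)+\langle\nabla_1f(x,y),x'-x\rangle+\frac L2\|x'-x\|^2$.

(iii) $F$ has a $(1+\gamma)L$-Lipschitz gradient, and $\|\nabla_1f(x,y)-\nabla F(x)\|\le L_{12}d(x,y)$.

(iv) $F-\frac L2\|\cdot\|^2$ is concave.

*Proof.* Assumption 1(a) gives $\mu d\le\|\nabla_2f\|$. If $y\in Y^*(x)$, then $\nabla_2f(x,y)=0$, so $d(x',y)\le(L_{12}/\mu)\|x'-x\|$. The triangle inequality gives (i). Part (ii) follows from $F(x')\le f(x',y)$ and Assumption 1(b).

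Now take $y\in Y^*(x)$ and a nearest $y'\in Y^*(x')$. By (i), $L_{12}\|y'-y\|\le\gamma L\|x'-x\|$. Hence

$$
\begin{aligned}
F(x')&\ge f(x,y')+\langle\nabla_1f(x,y'),x'-x\rangle-\tfrac L2\|x'-x\|^2\\
&\ge F(x)+\langle\nabla_1f(x,y),x'-x\rangle-(\tfrac12+\gamma)L\|x'-x\|^2 .
\end{aligned}
$$

Together with (ii), this shows that $\nabla F(x)=\nabla_1f(x,y)$ for every $y\in Y^*(x)$. Both bounds in (iii) now follow from Assumption 1(b). Taking $y\in Y^*(x)$ in (ii) gives (iv). ∎

**Lemma 2.** For any $q\in(0,1/4]$ and $r>0$, the point $y^+=\mathrm{Inner}(x,y;q,r)$ satisfies

$$
\mathbb E\,e(x,y^+)^2\le q\,d(x,y)^2+r^2 .
$$

Computing it takes $O\big(\kappa^2\log(1/q)+\sigma_2^2/(\mu r)^2\big)$ calls.

*Proof.* Consider an SGD step from $z$ to $z^+$ of size $\alpha\le1/(\mu\kappa^2)$. Comparing $z^+$ with the minimizer given by Assumption 1(a) at $z$,

$$
\mathbb E\,d(x,z^+)^2\le(1-2\mu\alpha+L_{22}^2\alpha^2)d(x,z)^2+\alpha^2\sigma_2^2\le(1-\mu\alpha)d(x,z)^2+\alpha^2\sigma_2^2 .
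$$

After step 1, the mean squared distance is thus at most $q\,d(x,y)^2+\sigma_2^2/(\mu\kappa)^2$. In step 2, just before the update indexed by $j$, it is at most $q\,d(x,y)^2+4\sigma_2^2/(\mu^2j)$. This follows by induction from $(1-2/j)/j+1/j^2\le1/(j+1)$. At termination $j\ge4\sigma_2^2/(\mu r)^2$, which proves the general case.

In the strongly convex class, the last phase starts at mean squared distance $a\le q\,d(x,y)^2/2+r^2/4$. It uses $\alpha=1/(\mu K)\le1/(2L_{22})$. Convexity and $\|\nabla_2f\|^2\le2L_{22}(f-F)$ give

$$
\mathbb E\,d(x,z^+)^2\le d(x,z)^2-\alpha\big(f(x,z)-F(x)\big)+\alpha^2\sigma_2^2 .
$$

Summing and applying Jensen's inequality yields $\mathbb E[f(x,y^+)-F(x)]\le\mu a+\sigma_2^2/(\mu K)$. Thus $\mathbb E\,e(x,y^+)^2\le2a+r^2/2$, as required. ∎

For a run of Algorithm 1, write

$$
D_0^2=\mathbb E\,d(x_0,y_{-1})^2,\qquad V=\frac1T\sum_{t<T}\mathbb E\|v_t\|^2 .
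$$

In the runs made by Algorithm 2, all second moments below are finite, by induction using Lemmas 1 and 2.

**Lemma 3.** If $\eta\le1/(4L)$ and $m\le\min\{T,\lceil1/\gamma\rceil\}$, then in either mode

$$
L_{12}^2\,\mathbb E\,d(x_I,y_I)^2\le L_{12}^2(4qD_0^2+8r^2)+V/2. \tag{4}
$$

If moreover $m=1$, then

$$
L_{12}^2\,\mathbb E\,e(x_I,y_I)^2\le L_{12}^2(2qD_0^2+2r^2)+V/16. \tag{5}
$$

*Proof.* Split the iterations into $J=\lceil T/m\rceil$ consecutive blocks of length $m$, the last possibly shorter. For $0\le j<J$, put

$$
a_j=\mathbb E\,e(x_{jm},y_{jm})^2,\qquad W_j=\Big(\frac{L_{12}\eta}\mu\Big)^2\sum_{t\in\text{block }j}\mathbb E\|v_t\|^2 .
$$

Since $L_{12}^2/\mu=\gamma L$, we have $L_{12}^2\sum_jW_j\le\gamma^2TV/16$.

Lemma 1(i), Lemma 2 and Cauchy–Schwarz give

$$
a_0\le qD_0^2+r^2,\qquad a_{j+1}\le2qa_j+2qmW_j+r^2 .
$$

Since $2q\le1/2$, summing gives

$$
\sum_ja_j\le2qD_0^2+2Jr^2+4qm\sum_jW_j .
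$$

For $m=1$ this proves (5), because $4q\gamma^2\le1$.

For general $m$ and $t$ in block $j$, Lemma 1(i) gives $\mathbb E\,d(x_t,y_t)^2\le2a_j+2(m-1)W_j$. Using $m\le T$ and $Jm\le2T$, we obtain

$$
L_{12}^2\,\mathbb E\,d(x_I,y_I)^2\le L_{12}^2(4qD_0^2+8r^2)+\frac{8q\gamma^2m^2+2\gamma^2m(m-1)}{16}\,V .
$$

Here $\gamma m\le1+\gamma$, so $8q\gamma^2m^2\le2$. Also $\gamma^2m(m-1)\le2$: either $m=1$, or $\gamma<1$ and $\gamma(m-1)\le1$. The coefficient of $V$ is therefore at most $3/8$. ∎

We will use the following descent inequality. If $G(x')\le G(x)+\langle\nabla G(x),x'-x\rangle+\frac\beta2\|x'-x\|^2$ for all $x'$, and $\eta\beta\le1/2$, then expanding the inner product gives

$$
G(x-\eta v)\le G(x)-\frac\eta2\|\nabla G(x)\|^2-\frac\eta4\|v\|^2+\frac\eta2\|v-\nabla G(x)\|^2. \tag{6}
$$

**Lemma 4.** Let $G=F$ for the descent run of Algorithm 2, and $G=L\|\cdot-x_0\|^2-F$ for its ascent run. In both runs,

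$$
\mathbb E\|\nabla G(x_I)\|^2\le\frac{2\,\mathbb E[G(x_0)-\inf G]}{\eta T}+\delta^2+L_{12}^2(4qD_0^2+8r^2).
$$

*Proof.* By Lemma 1, inequality (6) applies with $\beta=L$ and $\beta=(3+\gamma)L$, respectively. In both modes $\|v_t-\nabla G(x_t)\|=\|g_t-\nabla F(x_t)\|$. Its mean square is at most $\delta^2+L_{12}^2\mathbb E\,d(x_t,y_t)^2$. Summing (6) gives

$$
\mathbb E\|\nabla G(x_I)\|^2+\frac V2\le\frac{2\,\mathbb E[G(x_0)-\inf G]}{\eta T}+\delta^2+L_{12}^2\mathbb E\,d(x_I,y_I)^2 .
$$

Now apply (4). ∎

**Lemma 5.** For any $(\bar x,\bar y)$, set

$$
Z=\|\nabla_1f(\bar x,\bar y)\|^2+2L\big(f(\bar x,\bar y)-F(\bar x)\big),\qquad G(x)=L\|x-\bar x\|^2-F(x).
$$

Then $G(\bar x)-\min G\le Z/(2L)$, and $\|\nabla F(x)\|\le3\|\nabla G(x)\|+2\sqrt Z$ for every $x$.

*Proof.* Write $g=\nabla_1f(\bar x,\bar y)$. By Lemma 1(ii),

$$
G(x)\ge\frac L2\|x-\bar x\|^2-\langle g,x-\bar x\rangle-f(\bar x,\bar y)\ge-\frac{\|g\|^2}{2L}-f(\bar x,\bar y).
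$$

Since $G(\bar x)=-F(\bar x)$, the first claim follows.

By Lemma 1(iv), $G$ is $L$-strongly convex. Its minimizer $x^\star$ therefore satisfies $L\|x^\star-\bar x\|\le\sqrt Z$ and $L\|x-x^\star\|\le\|\nabla G(x)\|$. Insert these bounds into $\nabla F(x)=2L(x-\bar x)-\nabla G(x)$. ∎

**Proof of Theorem 1.** By Lemma 2, the descent run starts with $D_0^2\le2r_0^2$. It also has $2\Delta/(\eta T_1)\le\delta^2$.

*Case $\gamma\le\bar\kappa$.* Here $M=L_{12}$ and $r_1=r_0$. Lemma 4 gives

$$
\mathbb E\|\nabla F(\bar x)\|^2\le(1+1+2+8)\delta^2\le\varepsilon^2 .
$$

*Case $\gamma>\bar\kappa$.* Here $m=1$ and $M^2=\mu\bar\kappa L$. Apply (6) to $f(\cdot,y_t)$, and use $F(x_{t+1})\le f(x_{t+1},y_t)$ and (3). This gives

$$
\mathbb EF(x_{t+1})\le\mathbb E\Big[F(x_t)+\frac{M^2}{2L}e(x_t,y_t)^2-\frac\eta2\|\nabla_1f(x_t,y_t)\|^2-\frac\eta4\|v_t\|^2\Big]+\frac\eta2\delta^2 .
$$

Summing with $\eta=1/(4L)$ yields

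$$
\mathbb E\|\nabla_1f(\bar x,\bar y)\|^2+V/2\le2\delta^2+4M^2\,\mathbb E\,e(\bar x,\bar y)^2 .
$$

Multiplying (5) by $M^2/L_{12}^2\le1$ and using $r_0\le r_1$ gives $M^2\mathbb E\,e(\bar x,\bar y)^2\le3\delta^2+V/16$. Hence $\mathbb E\|\nabla_1f(\bar x,\bar y)\|^2+V/4\le14\delta^2$. Adding the last two inequalities and using (3),

$$
\mathbb EZ\le\mathbb E\big[\|\nabla_1f(\bar x,\bar y)\|^2+M^2e(\bar x,\bar y)^2\big]\le17\delta^2. \tag{7}
$$

Now apply Lemma 4 to the ascent run. By Lemma 5 and (7), its first term is at most $34(3+\gamma)\delta^2/T_2\le\delta^2$. By (7), this run starts with $D_0^2\le17\delta^2/M^2$, so

$$
4qL_{12}^2D_0^2\le\frac{17\gamma}{(1+\gamma)^2}\,\delta^2\le5\delta^2 .
$$

Thus $\mathbb E\|\nabla G(\hat x)\|^2\le(1+1+5+8)\delta^2=15\delta^2$. Lemma 5 and Minkowski's inequality give

$$
\big(\mathbb E\|\nabla F(\hat x)\|^2\big)^{1/2}\le(3\sqrt{15}+2\sqrt{17})\,\delta<20\delta=\varepsilon .
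$$

*Cost.* The outer gradients take at most $(T_1+T_2)b$ calls. By Lemma 2, the inner solves have the following costs, up to absolute constants.

| Phase | Inner solves | Calls per solve |
|---|---|---|
| Initialization | $1$ | $\kappa^2\log(2+L_{12}D/\varepsilon)+L_{12}^2\sigma_2^2/(\mu\varepsilon)^2$ |
| Descent | $1+\ell\Delta/\varepsilon^2$ | $\kappa^2\log(2+\gamma)+M^2\sigma_2^2/(\mu\varepsilon)^2$ |
| Ascent | $1+\gamma$ | $\kappa^2\log(2+\gamma)+L_{12}^2\sigma_2^2/(\mu\varepsilon)^2$ |

By (2), the terms of order $\varepsilon^{-4}$ sum to $O(\Lambda\Delta\varepsilon^{-4})$. All other terms are $O(\mathcal R)$. ∎

## B Lower Bound Analysis

We build a chain in which each outer block becomes visible only from inside a narrow well in the inner variable. The well is switched on after the inner minimizer has reached its center, which preserves Assumption 1(a). Outside the well, its location is indicated only by a gradient proportional to $\mu$, and the noise conceals this gradient.

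### B.1 The chain

Fix a nondecreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Let $\psi_j(s)=S(4s-j)$ for $j=1,2,3$. All three vanish for $s\le1/4$ and equal $1$ for $s\ge1$. Moreover,

$$
\psi_{j+1}(s)>0\ \Longrightarrow\ \psi_j(s)=1\qquad(j=1,2). \tag{8}
$$

Fix a nonnegative, nondecreasing $C^\infty$ function $\Phi$ with $\Phi'=2$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$.

For $z\in\mathbb R^\nu$, a unit vector $u$ and a radius $R$, define

$$
w(z)=1-S(4\|z\|^2),\qquad h_u(z)=\langle u,\pi(z)\rangle,\qquad \pi(z)=\big(1-S(\|z\|^2/R^2-1)\big)z .
$$

We have $0\le w\le w(0)=1$ and $\langle\nabla w(z),z\rangle\le0$, and $w(z)=0$ for $\|z\|\ge1/2$. Also $\|\pi\|\le\sqrt2R$. On the ball $\|z\|\le R$ we have $h_u(z)=\langle u,z\rangle$ and $\nabla h_u(z)=u$.

By scaling, $\|\nabla h_u\|\le C_0$ and $\|\nabla^2h_u\|\le C_0/R$, with $C_0\ge1$ independent of $R$ and $\nu$. Fix the absolute constants

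$$
C_1=\sup\Phi'+\sup\psi_3'\cdot\sup\Phi,\qquad R=\max\{4C_0,\,1+C_0C_1\}.
$$

For $n\ge1$, let $X=(X_0,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$ have blocks in $\mathbb R^\nu$. Given unit vectors $u_0,\dots,u_n$ and $\tilde u_1,\dots,\tilde u_n$, abbreviate

$$
s_i=h_{u_i}(X_i),\qquad\tilde s_i=h_{\tilde u_i}(Y_i),\qquad w_i=w(Y_i-\tilde u_i).
$$

Define

$$
\begin{aligned}
P(X,Y)&=\tfrac12\|X\|^2-\Phi(s_0)-\sum_{i=1}^n\psi_3(s_{i-1})\Phi(s_i)\,w_i,\\
Q(X,Y)&=\sum_{i=1}^n\Big[\tfrac12\|Y_i\|^2-\psi_2(s_{i-1})\tilde s_i+\tfrac12\psi_2(s_{i-1})^2\Big].
\end{aligned}
$$

Let $H(X)$ be $P$ with every $w_i$ replaced by $1$.

To define the noise, take $0<\tau\le1/(4n^2)$ and set $\phi(s)=\frac\tau2(\Phi(s/\tau)-\Phi(0))$. Thus $\phi(s)=s$ for $|s|\le\tau$. With $\chi_i=\prod_{j=i}^n(1-\psi_1(s_j))$, put

$$
E_{\rm in}=\sum_{i=1}^n\psi_2(s_{i-1})\chi_i\,\phi(\tilde s_i),\qquad
E_{\rm out}=2\sum_{i=1}^n\psi_3(s_{i-1})\chi_i\,\phi(s_i).
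$$

**Lemma 6.** There is an absolute constant $C\ge1$ such that:

(i) The Hessians of $P,Q,H$ have norm at most $C$, and the eigenvalues of $\nabla^2_{YY}Q$ lie in $[3/4,5/4]$.

(ii) Let $\bar Y_i=\psi_2(s_{i-1})\tilde u_i$. Then $Q(X,\bar Y)=0$ and $\nabla_YQ(X,\bar Y)=0$. For all $Y$,
$$
P(X,Y)\ge P(X,\bar Y)=H(X),\qquad\langle\nabla_YP(X,Y),Y-\bar Y\rangle\ge0 .
$$

(iii) $H(0)-\inf H\le Cn$, and $\|\nabla H(X)\|\ge1$ whenever $s_n<1$.

(iv) $\|\nabla_YE_{\rm in}\|\le C$, $\|\nabla_XE_{\rm in}\|\le Cn^2\tau$ and $\|\nabla_X E_{\rm out}\|\le C$.

*Proof.* (i) Apart from the squared norms, each term is a product of at most three functions whose values and first two derivatives are bounded by absolute constants. Summand $i$ involves only $X_{i-1},X_i,Y_i$, so summands of equal parity involve disjoint blocks. This bounds the Hessians independently of $n$ and $\nu$. The matrix $\nabla_{YY}^2Q$ is block diagonal, and each block differs from the identity by at most $C_0/R\le1/4$.

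(ii) Since $\|\bar Y_i\|\le1\le R$, the claims about $Q$ follow by substitution. Summand $i$ of $P$ vanishes for all $Y$ unless $\psi_3(s_{i-1})>0$. In that case $\bar Y_i=\tilde u_i$ by (8). The claims about $P$ then follow from $\Phi\ge0$ and the properties of $w$.

(iii) We have $H(0)\le0$ and $H\ge-(n+1)\sup\Phi$. If $s_n<1$, let $j$ be the first index with $s_j<1$. Then $j=0$ or $\psi_3(s_{j-1})=1$, so

$$
\nabla_{X_j}H=X_j-a\nabla h_{u_j}(X_j),\qquad a=\Phi'(s_j)+\psi_3'(s_j)\Phi(s_{j+1})\in[0,C_1].
$$

The second term of $a$ is absent if $j=n$. If $\|X_j\|>R$, this gradient has norm at least $R-C_0C_1\ge1$. Otherwise its inner product with $u_j$ is $s_j-a$. This is at most $-1$, because either $s_j<-1$ or $a\ge2$.

(iv) At most one of the weights $\psi_2(s_{i-1})\chi_i$ is nonzero. Indeed, by (8), $\psi_2(s_{i-1})>0$ forces $\chi_{i'}=0$ for all $i'<i$. The same holds with $\psi_3$ in place of $\psi_2$. Since $|\phi'|=O(1)$, the terms in which $\phi$ is differentiated contribute $O(1)$ in total. For $E_{\rm in}$, these terms occur only in $\nabla_Y$. Each of the $n$ weights has gradient of norm $O(n)$, and $|\phi|=O(\tau)$. The remaining terms therefore contribute $O(n^2\tau)$. ∎

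### B.2 Two hard instances

Both instances start at the origin and use $\xi\sim\mathrm{Bernoulli}(p)$. The variable $1-\xi/p$ has mean zero and variance $1/p-1$. For scales $\lambda,\rho$ chosen below, put

$$
X=x/\lambda,\qquad Y=y/\rho,\qquad B=2\varepsilon\lambda,\qquad n=\lfloor\Delta/(CB)\rfloor .
$$

**Inner Noise.** Let $\theta=32C$, and set

$$
\lambda=\frac{\theta^3\varepsilon}{\ell},\qquad\rho=\frac{\theta^2\varepsilon}M,\qquad A=\frac32\mu\rho^2,\qquad\frac1p=1+\Big(\frac{\sigma_2\rho}{CA}\Big)^2 .
$$

Choose $\tau$ small enough that also $(CAn^2\tau/\lambda)^2\le p\sigma_1^2$. The sample loss is

$$
f(x,y,\xi)=BP+AQ+(1-\xi/p)AE_{\rm in}. \tag{9}
$$

**Outer Noise.** Set $\lambda=2C\varepsilon/L$, $\rho=1$, $\tau=1/(4n^2)$ and $1/p=1+\sigma_1^2/(2C\varepsilon)^2$. The sample loss is

$$
f(x,y,\xi)=BH+\frac\mu2\|y\|^2+(1-\xi/p)BE_{\rm out}. \tag{10}
$$

If $\varepsilon^2\le c\,\ell\Delta$ with $c$ small, then $n\ge1$ in both cases. None of these parameters depends on $\nu$.

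**Lemma 7.** For all choices of the unit vectors, both instances belong to the class under consideration, with $D=0$. In both, $\|\nabla F(x)\|\ge2\varepsilon$ whenever $s_n<1$.

*Proof.* Consider (9), whose mean is $BP+AQ$. By (2),

$$
A+B\le\Big(\frac32\theta^4+2\theta^3\Big)\frac{\varepsilon^2}\ell\le\frac{2\theta^4\varepsilon^2}\ell .
$$

Lemma 6(i) then gives

$$
\|\nabla^2_{xx}f\|\le\frac{C(A+B)}{\lambda^2}\le\frac{2C\ell}{\theta^2}\le L,\qquad
\|\nabla^2_{xy}f\|\le\frac{C(A+B)}{\lambda\rho}\le\frac{2CM}\theta\le L_{12}.
$$

The $y$-Hessian of $AQ$ has eigenvalues in $[9\mu/8,15\mu/8]$. The $y$-Hessian of $BP$ has norm at most

$$
\frac{CB}{\rho^2}=\frac{2CM^2}{\theta\ell}\le\frac{\mu\bar\kappa}{16}.
$$

Since $L_{22}\ge2\mu$, it follows that $\|\nabla_{yy}^2f\|\le L_{22}$. If $\bar\kappa=1$, it also follows that $f(x,\cdot)$ is $\mu$-strongly convex.

By Lemma 6(i)–(ii), the unique inner minimizer is $\rho\bar Y$, and

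$$
\langle\nabla_2f(x,y),y-\rho\bar Y\rangle\ge\frac98\mu\|y-\rho\bar Y\|^2 .
$$

This minimizer is $0$ at $x=0$. By Lemma 6(iv), the inner variance is at most $(CA/\rho)^2(1/p-1)=\sigma_2^2$. The outer variance is at most $\sigma_1^2$ by the choice of $\tau$.

For (10), the mean is separable, with inner part $\frac\mu2\|y\|^2$ and outer smoothness constant $CB/\lambda^2=L$. The inner gradient is exact. The outer variance is at most $(CB/\lambda)^2(1/p-1)=\sigma_1^2$.

In both cases $F(x)=BH(x/\lambda)$. Lemma 6(iii) gives the gap bound $BCn\le\Delta$ and the gradient bound $B/\lambda=2\varepsilon$. ∎

### B.3 Concealing the chain

For $1\le k\le n$, define the open set

$$
U_k=\{(x,y):\ |s_i|<\tau\text{ and }|\tilde s_i|<\tau\text{ for all }k\le i\le n\}.
$$

For $1\le k\le n+1$, obtain $f^{[k]}(\cdot,\xi)$ from (9) or (10) by replacing $s_i,\tilde s_i,w_i$ with $0$ for all $i\ge k$. This function does not depend on $(u_i,\tilde u_i)_{i\ge k}$.

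**Lemma 8.** In both instances, $f(\cdot,\xi)=f^{[k+\xi]}(\cdot,\xi)$ on $U_k$ for $\xi\in\{0,1\}$.

*Proof.* On $U_k$, we have $\psi_j(s_i)=0=\psi_j(0)$ for $i\ge k$ and $j=1,2,3$. Also $w_i=0$ for $i\ge k$, since $\|Y_i-\tilde u_i\|<1/2$ would imply $\tilde s_i>1/2$. For $i>k$, every other occurrence of $s_i$ or $\tilde s_i$ is multiplied by $\psi_2(s_{i-1})$ or $\psi_3(s_{i-1})$, and these vanish. Thus $f(\cdot,\xi)=f^{[k+1]}(\cdot,\xi)$ on $U_k$ for both values of $\xi$.

Now let $\xi=0$. On $U_k$ we have $\chi_k=1$. In (9), the factor $\Phi(s_k)$ is multiplied by $w_k=0$, and the terms containing $\tilde s_k$ sum to

$$
A\psi_2(s_{k-1})\big(\phi(\tilde s_k)-\tilde s_k\big)=0 .
$$

In (10), the remaining terms containing $s_k$ sum to

$$
B\psi_3(s_{k-1})\big(2\phi(s_k)-\Phi(s_k)\big)=-B\psi_3(s_{k-1})\Phi(0).
$$

In each case, replacing $s_k,\tilde s_k,w_k$ by zero leaves the value unchanged. ∎

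**Proof of Theorem 2.** Take either instance and any algorithm with budget $N\le n/(4p)$. By padding, assume it makes exactly $N$ calls. Draw all the unit vectors independently and uniformly from the sphere in $\mathbb R^\nu$.

Let $\xi_1,\dots,\xi_N$ be the samples, and put $k_j=1+\sum_{i<j}\xi_i$. By Markov's inequality,

$$
\Pr(k_{N+1}>n)\le Np/n\le1/4 .
$$

Condition on the algorithm's internal randomness and on a sample sequence with $k_{N+1}\le n$. The unit vectors remain independent and uniform.

Consider the simulated run in which the $j$-th query $z_j$ is answered by $\nabla f^{[k_{j+1}]}(z_j,\xi_j)$. Denote its output by $z_{N+1}=(\hat x,0)$. By induction, $z_j$ depends only on the unit vectors with index less than $k_j$. Since $\|\pi\|\le\sqrt2R$, for $i\ge k_j$ both $s_i(z_j)$ and $\tilde s_i(z_j)$ have mean square at most $2R^2/\nu$. Chebyshev's inequality and a union bound give

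$$
\Pr\big(z_j\notin U_{k_j}\text{ for some }j\le N+1\big)\le\frac{4R^2n(N+1)}{\nu\tau^2}\le\frac14
$$

once $\nu$ is large enough.

Suppose that $z_j\in U_{k_j}$ for every $j$. These sets are open, so by Lemma 8 every simulated answer equals the true answer. The simulated and true runs therefore coincide, and the output satisfies $s_n<\tau<1$.

Removing the conditioning, this happens with probability at least $1/2$. By Lemma 7, $\mathbb E\|\nabla F(\hat x)\|^2\ge2\varepsilon^2$. By averaging, the same bound holds for some fixed choice of the unit vectors. Hence $N(\varepsilon)>n/(4p)$ for each of the two instances.

Substituting their parameters gives, respectively,

$$
N(\varepsilon)=\Omega\Big(\frac{\ell\Delta}{\varepsilon^2}\cdot\frac{M^2\sigma_2^2}{\mu^2\varepsilon^2}\Big),\qquad
N(\varepsilon)=\Omega\Big(\frac{L\Delta}{\varepsilon^2}\cdot\frac{\sigma_1^2}{\varepsilon^2}\Big).
$$

The larger of these two quantities is at least half their sum, and by (2) that sum is $\Lambda\Delta\varepsilon^{-4}$. ∎
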